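# The cost of non-decreasing regularization in Levenberg-Marquardt methods for least-squares problems with a convex objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Levenberg-Marquardt method with dynamic accuracy of Bellavia, Gratton and Riccietti uses non-decreasing regularization parameters and reaches a gradient of norm $\epsilon$ in $O(\epsilon^{-2})$ iterations. We determine how far this bound can be improved when the objective is convex with Lipschitz gradient, the Jacobian is bounded, and a solution lies within a given distance of the starting point. If the parameter may be lowered at most $m$ times, the best worst-case iteration count has exact order $\epsilon^{-1}\sqrt{\log^{(m+1)}(1/\epsilon)}$. Here $\log^{(i)}$ is the $i$-fold iterated logarithm, truncated below at one, and the constants do not depend on $m$. Thus every non-decreasing rule loses a factor $\sqrt{\log(1/\epsilon)}$ against steepest descent in the worst case, and $\log^*(1/\epsilon)-O(1)$ decreases are necessary and sufficient to remove the loss. The lower bound concerns steps computed exactly or by at least two conjugate gradient iterations. For given $\epsilon$ and $m$ it holds on one nonzero-residual problem, even if the parameters are chosen with full knowledge of that problem. The Jacobian of this problem is well conditioned and Lipschitz continuous, uniformly in $\epsilon$ and $m$.

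**Keywords** Levenberg-Marquardt method · Regularization parameter · Worst-case complexity · Lower bounds

## 1 Introduction

We study Levenberg-Marquardt methods for

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^N$, $N\ge n$, is of class $C^1$. We write $J$ for the Jacobian of $F$ and $g=J^TF$ for the gradient of $f$.

Most implementations lower the regularization parameter $\lambda_k$ after a good step. Bellavia, Gratton and Riccietti [3], building on [4], instead keep it non-decreasing, because their control of the accuracy of $f$ and $g$ relies on this. Assuming a bounded Jacobian and a Lipschitz gradient, they obtain the $O(\epsilon^{-2})$ iteration bound of steepest descent. They also observe that the step resembles a steepest descent step when $\lambda_k$ is large.

Without convexity, the exponent two is known to be optimal for broad families of methods [5, 14]. Convexity is therefore the natural hypothesis under which to seek an improvement, and the machine learning test problem of [3] satisfies it. If $f$ is convex, $g$ is $L$-Lipschitz and a solution lies within distance $R$ of $x_0$, steepest descent needs only $O(LR/\epsilon)$ iterations [10]. We ask whether some choice of the parameters in [3] gives the same order, and if not, how often $\lambda_k$ must be allowed to decrease.

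Let $\|J\|\le\kappa_J$ and $L\le\kappa_J^2$, and set

$$M=\frac{\kappa_J^2R}{\epsilon},\qquad Q=Q_0=\frac{LR}{\epsilon},\qquad Q_{i+1}=\max\{1,\log_2Q_i\}. \tag{1.2}$$

For convex $f$ and $Q$ above an absolute constant, we prove that the optimal worst-case number of Levenberg-Marquardt iterations with at most $m$ decreases of $\lambda_k$ is

$$\Theta\big(M\sqrt{Q_{m+1}}\,\big), \tag{1.3}$$

with absolute constants. The upper bound is attained by a sequence fixed in advance, and it tolerates truncated conjugate gradients and suitably controlled gradient errors. The lower bound holds for exact steps, on a problem that defeats all sequences with at most $m$ decreases at once. The case $m=0$ settles the question for [3], and each permitted decrease adds exactly one logarithm to the iteration in (1.3).

The mechanism is as follows. A convex function can lead a descent method along a curve of length about $\sqrt{\log Q}$ inside a bounded ball. We add residuals of constant norm, which do not change $g$ but do change $J^TJ$. They couple the motion along the curve to one more variable $z$, in which $f$ has slope about $\epsilon$. A unit of length along the curve pushes $z$ uphill by about $1/\lambda$, and a unit of descent in $z$ takes about $\lambda/\epsilon$ iterations. If $\lambda$ cannot decrease in between, each unit of length costs about $1/\epsilon$ iterations, whatever the value of $\lambda$. Curves at widely separated scales then force a decrease at each scale.

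Upper bounds of order $\epsilon^{-2}$ for Levenberg-Marquardt methods go back to [12, 15]. The closest lower bounds are those of Yudin and Gasnikov [14]. They apply to a class of methods that includes gradient methods, so they cannot separate the Levenberg-Marquardt step from steepest descent or distinguish between regularization rules. In [13] gradient steps with relative errors are analysed on convex functions in terms of the initial function gap, a measure that does not detect motion away from the solution. In [8] lower bounds are proved for gradient descent with predetermined stepsizes, on problems that may depend on the stepsizes. We know of no earlier lower bound in terms of the number of decreases of $\lambda_k$.

Several ingredients are borrowed. Gupta, Balakrishnan and Ramdas [6] found that gradient paths of quadratics can have length of order the square root of the logarithm of the condition number. Our curve turns through successive coordinate planes, as in Hundal's example [7], and Baillon [1] used a related idea for gradient flows. Oscillating maps that change a metric come from Nash [9], and one block of our residuals is a Fourier feature map [11]. The potential in Section 3 is the usual one for gradient descent [2].

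Section 2 fixes the iteration and the assumptions, and Section 3 proves the upper bound. Section 4 builds the hard problem and follows the iterates on it. Section 5 derives the lower bound and its consequences for [3].

## 2 The method

We leave the choice of the parameters free, so that every update rule is covered.

> **Scheme 2.1: Levenberg-Marquardt iteration**
>
> Given $x_0$, for $k=0,1,2,\dots$
>
> 1. Choose $\lambda_k\ge0$ and solve
> $$\big(J(x_k)^TJ(x_k)+\lambda_kI\big)p_k=-g(x_k). \tag{2.4}$$
> 2. Choose $\omega_k\in[0,1]$ and set $x_{k+1}=x_k+\omega_kp_k$.

The factor $\omega_k$ accounts for rejected and shortened steps. A *decrease* is an index $k$ with $\lambda_{k+1}<\lambda_k$.

**Assumption 1.** *For all $x$, $\|J(x)\|\le\kappa_J$. The function $f$ is convex, $g$ is $L$-Lipschitz with $0<L\le\kappa_J^2$, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.*

The inequality $L\le\kappa_J^2$ can always be arranged by enlarging $\kappa_J$. For the upper bound we allow steps more general than (2.4).

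**Assumption 2.** *For every $k$, $x_{k+1}=x_k+p_k$ and*

$$\|g(x_k)+\lambda_kp_k\|\le2\kappa_J^2\|p_k\|. \tag{2.5}$$

**Lemma 1.** *Let $\|\tilde J\|\le\kappa_J$ and $\lambda_k>0$. Let $p_k$ be the solution of $(\tilde J^T\tilde J+\lambda_kI)p=-\tilde g$, or the result of one or more conjugate gradient iterations started at zero. Then $\|p_k\|\le\|\tilde g\|/\lambda_k$. If $\|\tilde g-g(x_k)\|\le\kappa_J^2\|p_k\|$, then (2.5) holds.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the Krylov space, or the identity for an exact solve. Its range contains $\tilde g$ and $p_k$, so the Galerkin condition reads $\tilde g+\lambda_kp_k=-\Pi\tilde J^T\tilde Jp_k$. Taking the inner product with $p_k$ gives the first claim. Taking norms gives the second. □

## 3 Global rate of convergence

Write $\lambda_k=6\kappa_J^2\theta_k$, $\Delta_k=f(x_k)-f(x^*)$ and $r_k=\|x_k-x^*\|$, and define

$$U_k=1+L\sum_{l<k}\frac1{\lambda_l},\qquad V_k=r_k^2+\frac{2U_k}{L}\Delta_k .$$

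The next lemma bounds the growth of this potential.

**Lemma 2.** *Let Assumptions 1 and 2 hold, with $\theta_k\ge1$ for all $k$. Then*

$$\Delta_k-\Delta_{k+1}\ge\frac{\|g(x_k)\|^2}{4\lambda_k},\qquad V_k\le2R^2\prod_{l<k}\Big(\frac{U_{l+1}}{U_l}\Big)^{1/(7\theta_l^2)}. \tag{3.6}$$

*Proof.* Omit the index on $\lambda,\theta,p$, and put $e=g(x_k)+\lambda p$. Then $\|e\|\le\lambda\|p\|/(3\theta)$ and $L\le\lambda/6$. Hence

$$\Delta_k-\Delta_{k+1}\ge\lambda\|p\|^2-e^Tp-\tfrac L2\|p\|^2\ge\tfrac\lambda2\|p\|^2 .$$

Since $\|g(x_k)\|\le\frac43\lambda\|p\|$, the first inequality follows.

Convexity and smoothness give

$$\Delta_{k+1}\le g(x_k)^T(x_{k+1}-x^*)+\tfrac L2\|p\|^2\le\tfrac\lambda2\big(r_k^2-r_{k+1}^2\big)+\|e\|\,r_{k+1}.$$

Put $\varrho=L/(\lambda U_k)=U_{k+1}/U_k-1\le1/6$. The two displays imply

$$V_{k+1}-V_k\le\frac{2}{3\theta}\|p\|r_{k+1}-\frac{\|p\|^2}{\varrho}\le\frac{\varrho}{9\theta^2}V_{k+1}.$$

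Finally,

$$-\log\Big(1-\frac{\varrho}{9\theta^2}\Big)\le\frac{54}{53}\,\frac{\varrho}{9\theta^2}\le\frac{\log(1+\varrho)}{7\theta^2},$$

because $\varrho\le\frac76\log(1+\varrho)$. Together with $V_0\le2R^2$, this proves the second inequality. □

**Theorem 1.** *Let $Q\ge4$ and $m\ge0$. There is a positive non-increasing sequence $\{\lambda_k\}$ with at most $m$ decreases, depending only on $\kappa_J,L,R,\epsilon,m$, with the following property. Under Assumptions 1 and 2, some $k\le108M\sqrt{Q_{m+1}}$ satisfies $\|g(x_k)\|\le\epsilon$ and $\Delta_k<\epsilon R/2$. For $m=0$ one can take $\lambda_k=6\kappa_J^2\sqrt{Q_1}$.*

*Proof.* Suppose first that $Q_m\ge4$. Then $Q_{i-1}=2^{Q_i}\ge2Q_i$ for $1\le i\le m+1$, so

$$\sum_{i=1}^m Q_i^{-1}\le\tfrac12,\qquad\sum_{i=1}^mQ_i^{-2}\le\tfrac1{12}.$$

For $i=1,\dots,m$, let phase $i$ consist of $\lceil6M/Q_i\rceil\le7M/Q_i$ iterations with $\theta_k=Q_i$. It adds between $Q/Q_i^2$ and $\frac76Q/Q_i^2$ to $U_k$. Thus $U_k\le Q$ throughout these phases, and $U_k\ge Q/Q_{i-1}^2$ when phase $i$ begins. Phase $i$ therefore multiplies $U_k$ by at most $Q_{i-1}^2=4^{Q_i}$. It contributes at most $4^{1/(7Q_i)}$ to the product in (3.6).

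The last phase uses $\theta=\sqrt{Q_{m+1}}$, with corresponding parameter $\lambda$, for $2k_*$ iterations, where $k_*=\lceil24M\theta\rceil\le25M\theta$. It starts with $U_k\ge Q/Q_m^2$ and ends with $U_k\le10Q$. Its contribution to the product is at most

$$\big(10\cdot4^{Q_{m+1}}\big)^{1/(7Q_{m+1})}\le40^{1/7}.$$

Consequently $V_k\le2\cdot4^{1/14}\cdot40^{1/7}R^2<4R^2$ during the whole run.

Halfway through the last phase, $U_k/L\ge k_*/\lambda\ge4R/\epsilon$. Hence $\Delta_k<\epsilon R/2$ from then on. Summing the first inequality of (3.6) over the remaining $k_*$ iterations shows that one of them has

$$\|g(x_k)\|^2\le\frac{4\lambda}{k_*}\cdot\frac{\epsilon R}2\le\epsilon^2.$$

The run has at most $\frac72M+50M\theta\le54M\sqrt{Q_{m+1}}$ iterations.

If $Q_m<4$, use the sequence for the largest $m'$ with $Q_{m'}\ge4$. Then $m'<m$ and $\sqrt{Q_{m'+1}}<2$, so at most $108M$ iterations are needed. □

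The theorem accommodates the accuracy control of [3, (1.4), (2.11)]. There, for some $\alpha\in[\frac12,1)$,

$$\|\tilde g-g(x_k)\|\le\bar K\delta_k,\qquad\delta_k\le\min\{\delta_0,\ \kappa_d\lambda_k^\alpha\|p_k\|^2\}.$$

As long as $f(x_k)\le f(x_0)$ we have $\|g(x_k)\|\le LR$, hence $\|p_k\|\le(LR+\bar K\delta_0)/\lambda_k$. By Lemmas 1 and 2 and induction, the steps of Lemma 1 satisfy (2.5) provided that

$$\bar K\kappa_d(LR+\bar K\delta_0)\le\kappa_J^2\lambda_k^{1-\alpha}\quad\text{for all }k.$$

This statement concerns runs in which every step is taken. We do not analyse acceptance tests based on inexact function values.

## 4 A worst-case problem

The variables are $x=(y,z)\in\mathbb R^{P+1}\times\mathbb R$, so that $n=P+2$. We write $y_{\ge j}=(y_j,\dots,y_{P+1})$, and $e_1$ for the first coordinate vector. The problem is built in normalized units and is rescaled in Section 5.

### 4.1 The residuals

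Fix two smooth non-decreasing functions on $\mathbb R$. The function $\Psi$ equals $0$ on $(-\infty,\frac13]$ and $2\pi$ on $[\frac23,\infty)$. The function $\chi$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For $u+v>0$ put

$$\psi(u,v)=\Psi\Big(\frac u{u+v}\Big),\qquad \zeta(u,v)=\chi(u+v)\big(e^{\mathrm i\psi(u,v)}-1\big),$$

and let $\zeta=0$ elsewhere. We shall use

$$\nabla\psi(u,v)=\Psi'\Big(\frac u{u+v}\Big)\frac{(v,-u)}{(u+v)^2}. \tag{4.7}$$

Let $C_\psi\ge1$ bound $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ on the half-plane $u+v\ge\frac14$, and set $a=1/(7C_\psi)$.

The function $\zeta$ is smooth, has bounded first and second derivatives, and vanishes unless $u,v>\frac1{12}$. Define

$$Z(y)=1+\chi\big(1-\tfrac18\|y\|^2\big)\sum_{j=1}^P\zeta(y_j,y_{j+1}).$$

The cutoff equals one for $\|y\|^2\le4$ and zero for $\|y\|^2\ge6$. In the ball $\|y\|^2\le6$, at most $864$ coordinates are at least $\frac1{12}$. Hence $Z$ and its first two derivatives are bounded by an absolute constant $C_Z$, independent of $P$.

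Let $\varphi\ge0$ be a convex function with $1$-Lipschitz gradient. We take

$$F=\Big(\Phi,\ \ a\operatorname{Re}(Ze^{\mathrm iz}),\ \ a\operatorname{Im}(Ze^{\mathrm iz}),\ \ \sqrt{1+a^2(C_Z^2-|Z|^2)+2\varphi}\,\Big), \tag{4.8}$$

where

$$\Phi(x)=2^{-n/2}\big(\cos\eta^Tx,\ \sin\eta^Tx\big)_{\eta\in\{-1,1\}^n}.$$

The last component of $F$ is denoted by $F_N$.

**Lemma 3.** *There is an absolute constant $\kappa_0\ge1$ with the following properties. The function $f-\varphi$ is constant, $\|F\|^2\le\kappa_0^2+2\varphi$, $I\preceq J^TJ\preceq\kappa_0^2I$, and $J$ is $\kappa_0$-Lipschitz. If $Z=e^{\mathrm i\psi(y_j,y_{j+1})}$ near $y$, then*

$$J^TJ=I+a^2bb^T+gg^T/F_N^2, \tag{4.9}$$

*where $b$ is the gradient of $z+\psi(y_j,y_{j+1})$. If $Z=1$ near $y$, (4.9) holds with $b$ the gradient of $z$.*

*Proof.* We have $\|\Phi\|=1$, so $\|F\|^2=2+a^2C_Z^2+2\varphi$. The Jacobian of $\Phi$ has Gram matrix $2^{-n}\sum_\eta\eta\eta^T=I$. For unit vectors $d,d'$, its second derivative in these directions has squared norm

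$$2^{-n}\sum_\eta(\eta^Td)^2(\eta^Td')^2\le3 .$$

The next two residuals have bounded first and second derivatives.

Put $\Xi=F_N^2\ge1+2\varphi$. Its gradient is Lipschitz with an absolute constant. Since $\|\nabla\varphi\|^2\le2\varphi$, the norm $\|\nabla\Xi\|$ is at most an absolute multiple of $\sqrt\Xi$. So $\nabla F_N=\nabla\Xi/(2\sqrt\Xi)$ is bounded and locally Lipschitz, and its derivative

$$\frac{\nabla^2\Xi}{2\sqrt\Xi}-\frac{\nabla\Xi\,\nabla\Xi^T}{4\,\Xi^{3/2}}$$

is bounded almost everywhere.

In the two special cases $|Z|=1$ near $y$, so $\nabla F_N=g/F_N$. The two middle residuals are then $a$ times the cosine and the sine of a phase with gradient $b$. This gives (4.9). □

### 4.2 The objective function

For $s\ge10$ let

$$h_s(u,v)=\frac12\int_0^1e^{s(r-1)}\Big[(1-r)u-rv-\frac1s\Big]_+^2dr+\frac12e^{-2s}u^2 .$$

Part (c) of the next lemma says that a descent path of $h_s$ moves from the $u$-axis to the $v$-axis while losing little of its norm.

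**Lemma 4.** *The function $h_s$ is convex and nonnegative, vanishes at the origin, and has a $1$-Lipschitz gradient. For $u,v\ge0$:*

*(a) $e^{-2s}u\le\partial_uh_s\le u$ and $\partial_vh_s\le0$;*

*(b) $\nabla h_s=(e^{-2s}u,0)$ if $u\le1/s$;*

*(c) $0\le u\,\partial_uh_s+v\,\partial_vh_s\le\frac6s(\partial_uh_s-\partial_vh_s)$ if $u+v\le2$.*

*Proof.* Convexity is clear, and the Lipschitz constant is at most $1/s+e^{-2s}\le1$. Let $d(r)=(1-r)u-rv-1/s$. Then

$$\nabla h_s=\int_0^1e^{s(r-1)}d_+(r)\,(1-r,\,-r)\,dr+(e^{-2s}u,0).$$

Since $d(r)\le u-1/s$, parts (a) and (b) follow.

Put $I_l=\int_0^1e^{s(r-1)}d_+^{\,l}\,dr$ for $l=1,2$. Then

$$\partial_uh_s-\partial_vh_s=I_1+e^{-2s}u,\qquad u\,\partial_uh_s+v\,\partial_vh_s=I_2+I_1/s+e^{-2s}u^2 .$$

Since $d(1)<0$, integration by parts gives $I_2\le2(u+v)I_1/s\le4I_1/s$.

If $u\le2/s$, then $e^{-2s}u^2\le(2/s)e^{-2s}u$. If $u>2/s$, then

$$I_1\ge e^{-s}\frac{(u-1/s)^2}{2(u+v)}\ge\frac{e^{-s}u^2}{16},$$

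so $e^{-2s}u^2\le16e^{-s}I_1\le I_1/s$. In both cases (c) follows. □

Given $\sigma>0$ and $s_1,\dots,s_P$, define

$$\beta_j=1/s_j,\qquad\mu_{P+1}=\sigma,\qquad\mu_j=e^{5s_j}\mu_{j+1},\qquad\tau_0=0,\qquad\tau_j=e^{3s_j}/\mu_j .$$

Let $H(z)$ equal $0$ for $z\le0$, $z^2/2$ for $0\le z\le1$, and $z-\frac12$ for $z\ge1$. The objective and the starting point are

$$\varphi(y,z)=\sum_{j=1}^P\mu_jh_{s_j}(y_j,y_{j+1})+\sigma H(z),\qquad x_0=(e_1,2). \tag{4.10}$$

The origin minimizes $\varphi$, and $\|x_0\|=\sqrt5$. The gradient of $\varphi$ is $2\mu_1$-Lipschitz.

From now on $\bar s\ge10^4$ is a fixed integer, sufficiently large in terms of the absolute constants $C_\psi$ and $\kappa_0$.

**Assumption 3.** *The parameters satisfy $2\mu_1\le1$, $\sum_j\beta_j\le2/\bar s$, and $\mu_1\le\beta_j$ for all $j$.*

### 4.3 Behaviour of the iterates

For $1\le j\le P$, call $x=(y,z)$ *$j$-regular* if

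$$z\ge1,\quad y\ge0,\quad y_i\le\beta_i\ \ (i<j),\quad\tfrac12\le y_j^2+y_{j+1}^2\le2,\quad\|y_{\ge j+2}\|\le\tfrac1{20}.$$

Call it *$(P+1)$-regular* if the first three conditions hold with $j=P+1$. Near a $j$-regular point, $Z=e^{\mathrm i\psi(y_j,y_{j+1})}$ if $j\le P$, and $Z=1$ if $j=P+1$. So (4.9) applies in both cases.

At a $j$-regular point with $j\le P$, write

$$w=(u,v)=(y_j,y_{j+1}),\qquad(A,-B)=\mu_j\nabla h_{s_j}(w),\qquad D=A+B.$$

By Lemma 4(b), the terms of (4.10) with index below $j$ do not act on $w$. The $w$-component of $g$ is therefore $(A,-B+\xi)$, where $\xi$ comes from the term with index $j+1$ and is zero if $j=P$. Lemma 4 gives

$$\mu_je^{-2s_j}u\le A\le\mu_ju,\qquad B\ge0,\qquad D\le2\mu_j,\qquad0\le\xi\le\mu_{j+1}v\le2\mu_{j+1}. \tag{4.11}$$

We first describe one iteration. A superscript $+$ refers to $x_{k+1}$, and $\nu_k=1+a^2+\lambda_k$.

**Lemma 5.** *Let Assumption 3 hold and let $x_k$ be $j$-regular. Put $\ell_k=-\nabla\psi(w)^T(w^+-w)$ if $j\le P$, and $\ell_k=0$ otherwise. For any choice of $\lambda_k$ and $\omega_k$ in Scheme 2.1 there is $t_k\in[0,1/(1+\lambda_k)]$ with the following properties.*

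*(a) $y^+\ge0$, and $y_i^+\le y_i$ for $i<j$.*

*(b) $\ell_k\ge0$, $\ z^+-z\ge-\sigma t_k$, and*

$$\nu_k(z^+-z)\ge a^2\ell_k-\sigma. \tag{4.12}$$

*(c) If $j\le P$, then $\|y^+_{\ge j+2}-y_{\ge j+2}\|\le4\mu_{j+1}t_k$, and*

$$-t_kA\le u^+-u\le-\tfrac12t_kA,\qquad t_k\big(\tfrac12B-\xi\big)\le v^+-v\le t_kB, \tag{4.13}$$

$$|w^T(w^+-w)|\le t_k(6\beta_jD+2\xi). \tag{4.14}$$

*Proof.* By the Sherman-Morrison formula, the last term of (4.9) only multiplies the step by a factor in $(0,1]$. Hence, for some $\alpha_k\in[0,1]$,

$$\big((1+\lambda_k)I+a^2bb^T\big)(x^+-x)=-\alpha_kg. \tag{4.15}$$

With $t_k=\alpha_k/(1+\lambda_k)$, this means

$$x^+-x=-t_k(g-c\,b),\qquad c=\frac{a^2\,b^Tg}{1+\lambda_k+a^2\|b\|^2}.$$

Every coordinate of $y$ outside $w$ thus takes a gradient step of length $t_k\le1$. By Lemma 4(a) it stays nonnegative, and by Lemma 4(b) it does not increase if its index is below $j$. If $j\le P$, the terms of index above $j$ have a gradient of norm at most $2\mu_{j+1}\|y\|\le4\mu_{j+1}$. This gives the first claim of (c).

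Let $j\le P$. If $\nabla\psi(w)=0$, then $w^+-w=-t_k(A,-B+\xi)$, so (4.13) holds and $\ell_k=0$.

Otherwise $\frac12\le u/v\le2$ and $u,v\ge\frac16$. Lemma 4(c) gives $0\le uA-vB\le6\beta_jD$, from which

$$A\ge D/3,\qquad B\ge D/3-24\beta_jD\ge D/4 .$$

Moreover $D\ge\mu_je^{-2s_j}/6$, while $\xi$ and $\sigma$ are at most $2\mu_{j+1}=2\mu_je^{-5s_j}$. Hence $\xi,\sigma\le D/100$.

Both $(A,-B+\xi)$ and $\nabla\psi(w)$ have sign pattern $(+,-)$. Therefore $c\ge0$, and

$$c\,\|\nabla\psi(w)\|\le a^2C_\psi(C_\psi D+\sigma)\le D/20 .$$

It follows that

$$-t_kA\le u^+-u\le-\tfrac12t_kA,\qquad\tfrac12t_kB\le v^+-v\le t_kB.$$

This proves (4.13), and (4.7) gives $\ell_k\ge0$.

In both cases, (4.11) and (4.13) give $w^+\ge0$, which completes (a). Since $w^T\nabla\psi(w)=0$, we have $w^T(w^+-w)=-t_k(uA-vB+v\xi)$. Lemma 4(c) then gives (4.14).

Finally, for every $j\le P+1$ the last row of (4.15) is

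$$\nu_k(z^+-z)=a^2\ell_k-\alpha_k\sigma .$$

Together with $\ell_k\ge0$, this proves (b). □

Let $z_k$ be the last coordinate of $x_k$, and let $K$ be the first index with $z_K<1$. Then

$$\|g(x_k)\|\ge\sigma,\qquad\varphi(x_k)\ge\sigma/2\qquad\text{for }k<K. \tag{4.16}$$

Our aim is to bound $K$ from below, so we assume that it is finite.

Put $T_k=\sum_{l<k}t_l$, and let $k_j$ be the first index with $T_k\ge\tau_j$. *Stage $j$* consists of the iterations $k_{j-1}\le k<k_j$. The next lemma shows that these quantities are well defined and that no choice of parameters can skip a stage.

**Lemma 6.** *Let Assumption 3 hold, and consider any run of Scheme 2.1 with $K<\infty$. Then $k_P<K$. The iterates in stage $j$ are $j$-regular, and those with $k_P\le k<K$ are $(P+1)$-regular. For $j=1,\dots,P$,*

$$\sum_{k\in\text{stage }j}t_k\ge\tau_j/2,\qquad\sum_{k\in\text{stage }j}\ell_k\ge1. \tag{4.17}$$

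*Proof.* Put $E_j=\beta_1+\dots+\beta_j\le2\cdot10^{-4}$. We prove by induction on $j$ that $k_j<K$ and that $x_{k_j}$ satisfies

$$y\ge0,\quad y_i\le\beta_i\ \ (i\le j),\quad\big|\|y_{\ge j+1}\|^2-1\big|\le140E_j,\quad\|y_{\ge j+2}\|\le E_j. \tag{4.18}$$

This holds for $j=0$, with $k_0=0$. Assume it for $j-1$, so that $x_{k_{j-1}}$ is $j$-regular.

*Step 1: regularity persists during the stage.* Suppose that the iterations $k_{j-1},\dots,k-1$ belong to stage $j$ and start at $j$-regular points. Sums in this step run over these iterations. We have $T_k\le\tau_j+1\le2\tau_j$, $\mu_{j+1}\tau_j=e^{-2s_j}$ and $\sigma\le\mu_{j+1}$. Lemma 5 and (4.11) then give three facts:

- $z_k\ge2-\sigma T_k>1$;
- $\sum t\xi\le\beta_j$;
- $y_{\ge j+2}$ has moved by at most $\beta_j$, so its norm is at most $E_j$ and its squared norm has changed by at most $\beta_j$.

By (4.13),

$$\tfrac12tD\le(v^+-u^+)-(v-u)+t\xi .$$

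At the start of the stage $u\le\sqrt2$ and $v\ge0$. At index $k$ we have $u\ge0$ and $v\le\sqrt2+1$. Summation gives $\sum tD\le8$.

Also $\|w^+-w\|\le t(D+\xi)\le4\mu_j\le4\beta_j$, so

$$\sum\|w^+-w\|^2\le36\beta_j. \tag{4.19}$$

By (4.14) and (4.19), $\|w\|^2$ has changed by at most $2(48+2)\beta_j+36\beta_j=136\beta_j$. Hence at $x_k$

$$\big|\|y_{\ge j}\|^2-1\big|\le140E_{j-1}+137\beta_j. \tag{4.20}$$

In particular $0.9\le\|w\|^2\le1.1$. Together with Lemma 5(a), this shows that $x_k$ is $j$-regular and that $k<K$. Since $K$ is finite, the stage ends, and $k_j<K$.

*Step 2: the stage empties coordinate $j$.* Since $\tau_{j-1}\le1/\mu_j$ and $1\le1/\mu_j$,

$$T_{k_j}-T_{k_{j-1}}\ge\tau_j-\tau_{j-1}-1\ge\tau_j/2 .$$

By (4.11) and (4.13), $u^+\le(1-\frac12t\mu_je^{-2s_j})u$. At $k_j$ we therefore have

$$u\le\sqrt2\exp(-e^{s_j}/4)\le\beta_j.$$

With (4.20) and the bounds of Step 1, this proves (4.18) for $j$.

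*Step 3: the phase makes a full turn.* At the start of the stage $v\le E_{j-1}$, so $\psi(w)=2\pi$. At its end $u\le\beta_j$, so $\psi(w)=0$. All the points $w$ involved lie in the half-plane $u+v\ge\frac14$. Taylor's formula and (4.19) give

$$2\pi\le\sum_{k\in\text{stage }j}\ell_k+18C_\psi\beta_j .$$

For large $\bar s$ this yields the second inequality of (4.17).

Finally, $x_{k_P}$ is $(P+1)$-regular, and by Lemma 5(a) the iterates remain so until index $K$. □

## 5 Complexity

We now turn the upward push in (4.12) into a count of iterations. Monotonicity enters only through the following lemma.

**Lemma 7.** *Under the hypotheses of Lemma 6, let $0\le k'<K$ and let $\pi_{k'},\dots,\pi_{K-1}$ be positive and non-decreasing. Then*

$$a^2\sum_{k=k'}^{K-1}\frac{\pi_k}{\nu_k}\,\ell_k\le\sigma\sum_{k=k'}^{K-1}\frac{\pi_k}{\nu_k}. \tag{5.21}$$

*Proof.* We have $z_k>z_K$ for $k<K$. Summation by parts gives

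$$\sum_{k=k'}^{K-1}\pi_k(z_{k+1}-z_k)=-\pi_{k'}(z_{k'}-z_K)-\sum_{k=k'+1}^{K-1}(\pi_k-\pi_{k-1})(z_k-z_K)\le0 .$$

Now apply (4.12) to each term on the left. □

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ and $\bar Q\ge4$ with the following property. Let $0<L\le\kappa_J^2$, $Q\ge\bar Q$ and $m\ge0$. Then there is a problem satisfying Assumption 1, with $n\le2+\sqrt{Q_1}$ and*

$$\|F(x_0)\|\le C_0\kappa_JR,\qquad J(x)^TJ(x)\succeq c_0\kappa_J^2I,\qquad\|J(x)-J(x')\|\le\frac{C_0\kappa_J}{R}\|x-x'\|$$

*for all $x,x'$, on which every run of Scheme 2.1 with at most $m$ decreases satisfies*

$$\|g(x_k)\|>\epsilon,\qquad f(x_k)-f(x^*)\ge\epsilon R/2\qquad\text{for all }k<c_0M\sqrt{Q_{m+1}}. \tag{5.22}$$

*On the problem for $m=0$, the same inequalities hold for $k<c_0M\sqrt{Q_1}/\Lambda$ in every run such that $\lambda_k\le\Lambda\lambda_l$ whenever $k\le l$, where $\Lambda\ge1$.*

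*Proof.* **Scaling.** Put

$$\bar L=L/\kappa_J^2\le1,\qquad\sigma=5\kappa_0^2/M=5\kappa_0^2\bar L/Q,\qquad\bar Q=10\kappa_0^2.$$

We shall choose the parameters in (4.10) so that Assumption 3 holds and $2\mu_1\le\bar L$. The required problem is then

$$x\longmapsto\frac{\kappa_JR}{\sqrt5\,\kappa_0}\,F\Big(\frac{\sqrt5\,x}{R}\Big),$$

started at $(R/\sqrt5)(e_1,2)$. By Lemma 3 it satisfies Assumption 1 and the three stated bounds.

Runs on this problem correspond to runs on $F$, with every $\lambda_k$ multiplied by $\kappa_0^2/\kappa_J^2$. Under this scaling, (4.16) becomes $\|g(x_k)\|\ge\sqrt5\,\epsilon$ and $f(x_k)-f(x^*)\ge\epsilon R/2$. It therefore suffices to bound $W=\sigma K$ from below by an absolute multiple of $\sqrt{Q_{m+1}}$, or of $\sqrt{Q_1}/\Lambda$ for the last claim.

If $Q_{m+1}<80\bar s$, take $P=0$. Then $2\mu_1=2\sigma\le\bar L$. Lemma 5(b) gives $z_{k+1}\ge z_k-\sigma$, so $W\ge1$ for every run, which is enough. From now on, assume that $Q_{m+1}\ge80\bar s$.

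**Choice of the stages.** Define

$$P_0=\Big\lfloor\sqrt{Q_{m+1}/(20\bar s)}\Big\rfloor\ge2,\qquad S_i=\bar s\sum_{l=0}^i2^lP_l^2,\qquad P_i=2^{9S_{i-1}}\quad(1\le i\le m).$$

Let $P=P_0+\dots+P_m$. Divide the indices $1,\dots,P$ into consecutive blocks, in the order $m,m-1,\dots,0$. Block $i$ has $P_i$ indices, and on it $s_j=\bar s\,2^iP_i$. Then $\sum_j\beta_j\le2/\bar s$, and $S_i$ is the sum of the $s_j$ over the blocks $i,\dots,0$.

Since $\bar s2^i\le2S_{i-1}$, we have

$$S_i\le S_{i-1}\big(1+2\cdot2^{18S_{i-1}}\big)\le2^{19S_{i-1}},$$

and hence $20S_i\le2^{20S_{i-1}}$. Starting from $20S_0\le Q_{m+1}$, induction gives $20S_i\le Q_{m+1-i}$. In particular $Q\ge2^{20S_m}$. For large $\bar s$,

$$\mu_1=\sigma e^{5S_m}\le5\kappa_0^2\bar L\,2^{-12S_m}\le\frac{\bar L}{2S_m}.$$

Thus Assumption 3 holds and $2\mu_1\le\bar L$. The Cauchy-Schwarz inequality gives $P^2\le2S_m/\bar s\le Q_1$, which is the bound on $n$.

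**Counting.** Let $j_i$ be the first index of block $i$. For $1\le i\le m$, let $\mathcal R_i$ consist of the iterations in the stages $j_i+1,\dots,j_{i-1}$. Let $\mathcal R_0$ consist of the iterations $k_{j_0}\le k<K$. These are $m+1$ disjoint intervals and there are at most $m$ decreases, so $\lambda_k$ is non-decreasing on one of them.

Suppose that this interval is $\mathcal R_0$. It contains $P_0-1$ complete stages. Applying (5.21) with $\pi_k=\nu_k$ and using (4.17), we obtain

$$W\ge a^2(P_0-1)\ge a^2P_0/2 .$$

Suppose instead that it is $\mathcal R_i$ with $i\ge1$. Its last stage has index $j=j_{i-1}$ and at most $K$ iterations. By (4.17), one of them has $t_k\ge\tau_j/(2K)$. For this iteration,

$$\nu_k\le\frac2{t_k}\le\frac{4K}{\tau_j}\le4K\mu_j=4We^{5S_{i-1}}.$$

By monotonicity, the same bound on $\nu_k$ holds throughout the preceding $P_i-1$ stages of $\mathcal R_i$. Now apply (5.21) with $\pi_k=1$ and $k'=0$. Since $\ell_k\ge0$ and $\nu_k\ge1$,

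$$\frac{a^2(P_i-1)}{4We^{5S_{i-1}}}\le a^2\sum_{k<K}\frac{\ell_k}{\nu_k}\le W .$$

We have $P_0^2\le S_{i-1}\le2^{S_{i-1}}$ and $e^5<2^{7.3}$, so $P_i-1\ge P_0^2e^{5S_{i-1}}$. Hence $W\ge aP_0/2$.

In both cases $W\ge a^2P_0/2$, which proves (5.22).

For the last claim, take $m=0$ and $\pi_k=\max_{l\le k}\nu_l$. Then $1\le\pi_k/\nu_k\le\Lambda$, and (5.21) with $k'=0$ gives $a^2P_0\le\Lambda W$. □

The matrix (4.9), shifted by $\lambda_kI$, leaves $\operatorname{span}\{g,b\}$ invariant. Conjugate gradients started at zero therefore solve (2.4) within two iterations at every iterate considered above, and Theorem 2 covers any such solver that performs at least two iterations or stops at the exact solution. A solver stopped after one iteration returns a multiple of $-g$. That is a steepest descent method, to which the theorem does not apply.

Let $\log^*Q$ be the least $i$ with $Q_i=1$.

**Corollary 1.** *Let $Q\ge\bar Q$, and consider Scheme 2.1 on the problems satisfying Assumption 1. With at most $m$ decreases, the optimal worst-case number of iterations needed to obtain $\|g(x_k)\|\le\epsilon$ lies between $c_0M\sqrt{Q_{m+1}}$ and $108M\sqrt{Q_{m+1}}$. This holds both for parameters fixed in advance and for parameters chosen with full knowledge of $F$.*

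*In particular, $\log^*Q-1$ decreases suffice for the bound $108M$. A bound $C'M$ with $C'\ge c_0$ requires at least $\log^*Q-1-\log^*\big((C'/c_0)^2\big)$ decreases.*

*Proof.* Combine Lemma 1 with Theorems 1 and 2. If the bound $C'M$ holds with $m$ decreases, then $Q_{m+1}\le(C'/c_0)^2$. Hence $\log^*Q\le m+1+\log^*((C'/c_0)^2)$. □

We finish with the method of [3]. Exact values of $F$ and $J$ satisfy its accuracy conditions, and exact steps satisfy its residual test. The lower bound below thus limits every complexity result based on those conditions and on Assumption 1.

**Corollary 2.** *Let $Q\ge\bar Q$, and run Algorithm 2.1 of [3] with exact values and exact steps. For every admissible choice of its parameters, it needs at least $c_0M\sqrt{Q_1}$ iterations to obtain $\|g(x_k)\|\le\epsilon$ on the problem of Theorem 2 with $m=0$. With $\lambda_0=\lambda_{\max}=6\kappa_J^2\sqrt{Q_1}$, it needs at most $108M\sqrt{Q_1}$ iterations on every problem satisfying Assumption 1.*

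*Proof.* The model reduction in [3] is $-\frac12g(x_k)^Tp_k$. If $g$ is $L'$-Lipschitz and $J^TJ+\lambda_kI\succeq L'I$, the actual reduction is at least

$$-g(x_k)^Tp_k-\tfrac{L'}2\|p_k\|^2\ge-\tfrac12g(x_k)^Tp_k ,$$

and the iteration is successful.

On the problem of Theorem 2 this holds for every $\lambda_k$, since in normalized units $J^TJ\succeq I$ and $L'\le1$. The update rule of [3] then produces a non-decreasing sequence, and Theorem 2 applies.

For the stated choice of $\lambda_0=\lambda_{\max}$, it holds because $\lambda_k\ge L$. The sequence is then constant, and Theorem 1 applies. □

## 6 Conclusions

Under Assumption 1, and with exact values and steps, the $O(\epsilon^{-2})$ bound of [3] can be lowered to order $\epsilon^{-1}\sqrt{\log(1/\epsilon)}$ by tuning the regularization to $\epsilon$. No non-decreasing rule does better, even when the Jacobian is well conditioned and Lipschitz continuous. Allowing $m$ decreases replaces the logarithm by its $(m+1)$-fold iterate. The $\epsilon^{-1}$ order of steepest descent is recovered with $\log^*(1/\epsilon)-O(1)$ decreases, and not with fewer.

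These are statements about worst-case orders. The constant $c_0$ is very small, the hard problem has a nonzero residual, and the bounds are expressed through the initial distance to a solution. Whether the same hierarchy holds for zero-residual problems with a uniformly Lipschitz Jacobian is not settled here.
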